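\documentclass[preprint,amsmath,amssymb]{revtex4-2}

\begin{document}

\title{Non-Hermitian Spectral Evolution from the Schur Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short derivation of Shukla's evolution equation for the joint eigenvalue density of centred Gaussian matrices, real or complex, of any size and any nonsingular covariance. In Schur coordinates the off-diagonal part of the generator is a total derivative, so no perturbation theory is needed. The equation holds at all non-degenerate spectra, along the characteristic curves of the complexity parameter. Its repulsion coefficient is $2\beta$, and we show that the value $\beta$ originally stated is incorrect. Ensembles with the same initial eigenvalue density evolve identically, but the complexity parameter alone does not determine the density.
\end{abstract}

\maketitle

Non-Hermitian random matrices serve as models for open quantum systems, scattering resonances and large asymmetric networks \cite{bf}. Their joint eigenvalue density is known explicitly for basis-invariant Gaussian ensembles \cite{gin,ls,ed}. When each matrix element has a variance of its own, no such formula is available in general, and it is natural to ask instead how the density responds to a change of the variances.

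Shukla \cite{ps} addressed this question by extending her treatment of Hermitian ensembles \cite{ps0}. Her main result is that, along suitable curves in parameter space, the density obeys a closed equation resembling that of Dyson's Brownian motion \cite{dy}. The equation is the same for every ensemble, and its time $Y$ is called the complexity parameter. The derivation rests on sum rules for the derivatives of the eigenvalues and of the left and right eigenvectors. (The later studies \cite{as} use similar sum rules for a different flow, assuming unitary eigenvector matrices; that flow is not considered here.) The shortest alternative known to us is the radial-part method, used recently for invariant ensembles by Xiao, Chen and Ryu \cite{xcr}. It applies second order perturbation theory at a diagonal matrix and transposes the resulting singular operator. A pointwise equation then requires a separate proof that the density is smooth.

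Here we replace these steps by one observation. Each off-diagonal term of the generator contains a derivative with respect to an element above the diagonal. In the Schur form those elements are integrated out, so the term contributes nothing. The tools are classical: the Schur change of variables is standard in the theory of the Ginibre ensembles \cite{me,ed}, and integration over the triangular part is Harish-Chandra's method of descent. Our eq.~(\ref{key}) is the quadratic case of his identity for orbital integrals \cite{hc}. The contribution is their application to the present problem, and everything we need from them is proved below. A related heat flow, for characteristic polynomials, is studied in \cite{hh}.

The result of \cite{ps} cannot be proved exactly as printed. Apart from a change of variables, it needs two corrections: the repulsion coefficient must be doubled, and the density depends on the initial ensemble as well as on $Y$. We prove the corrected result for all the nonsingular ensembles of \cite{ps}, and show that both corrections are necessary.

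Consider $N\times N$ matrices $H$, real ($\beta=1$) or complex ($\beta=2$). Let $H_{kl;s}$, $s=1,\dots,\beta$, be the real and imaginary parts of the elements. These are orthonormal coordinates for the scalar product $(H,K)={\rm Re\,tr}\,H^\dagger K$. The ensemble has the normalized density
\[
\rho(H)=C\,{\rm e}^{-(H,QH)},
\]
where $Q$ is any positive definite symmetric operator on this real vector space. The ensembles of \cite{ps} are those with $(QH)_{kl;s}=y_{kl;s}H_{kl;s}+x_{kl;s}H_{lk;s}$, where $x_{kl;s}=x_{lk;s}$ without loss of generality. For an arbitrary real $\gamma$, their characteristic curves are defined by
\begin{eqnarray}
\frac{{\rm d}y_{kl;s}}{{\rm d}Y}&=&A_{kl;s}=y_{kl;s}\left[\gamma+2(-1)^s x_{kl;s}\right],\nonumber\\
\frac{{\rm d}x_{kl;s}}{{\rm d}Y}&=&B_{kl;s}=\gamma x_{kl;s}+(-1)^s\left(x_{kl;s}^2+y_{kl;s}y_{lk;s}\right).
\label{char}
\end{eqnarray}
Thus $\partial/\partial Y=\sum_{k,l,s}(A_{kl;s}\,\partial/\partial y_{kl;s}+B_{kl;s}\,\partial/\partial x_{kl;s})$.

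These curves are straight lines in terms of the covariance. Let $JH=H^\dagger$. On the pair of coordinates $(H_{kl;s},H_{lk;s})$, $k\ne l$, we have
\[
Q=\begin{pmatrix}y_{kl;s}&x_{kl;s}\\ x_{kl;s}&y_{lk;s}\end{pmatrix},\qquad
J=(-1)^{s-1}\begin{pmatrix}0&1\\1&0\end{pmatrix},
\]
while on $H_{kk;s}$ we have $Q=y_{kk;s}+x_{kk;s}$ and $J=(-1)^{s-1}$. Hence eq.~(\ref{char}) gives ${\rm d}Q/{\rm d}Y=\gamma Q-QJQ$. For $S=Q^{-1}$, which is twice the covariance, this reads
\begin{equation}
\frac{{\rm d}S}{{\rm d}Y}=J-\gamma S .
\label{line}
\end{equation}
We take eq.~(\ref{line}) as the definition of the curves for general $Q$. Throughout, $Y$ ranges over the open interval on which $S$ is positive definite.

The Fourier transform of $\rho$ is $\hat\rho(K)={\rm e}^{-(K,SK)/4}$. By eq.~(\ref{line}), $\partial_Y\hat\rho=-\frac14(K,JK)\hat\rho-\frac{\gamma}{2}K\cdot\nabla\hat\rho$. Transforming back,
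\begin{equation}
\frac{\partial\rho}{\partial Y}=\frac14D\rho+\frac{\gamma}{2}\nabla\cdot(H\rho),\qquad
D=\nabla\cdot J\nabla=\sum_{k,l,s}(-1)^{s-1}\frac{\partial^2}{\partial H_{kl;s}\,\partial H_{lk;s}} .
\label{mat}
\end{equation}

We begin with complex matrices. Let $f(H)$ be a Schwartz function, and let $P_f(z)$ be the density of the eigenvalues $z_n=z_{n1}+{\rm i}z_{n2}$, listed in random order, under the weight $f\,{\rm d}H$. The joint probability density of interest is $P=P_\rho$.

Almost every $H$ has distinct eigenvalues. For each ordering of them, it has a Schur form $H=U(Z+T)U^\dagger$, where $U$ is unitary, $Z$ is diagonal with entries $Z_n=z_n$, and $T$ is strictly upper triangular. The ordering fixes the flag of invariant subspaces, so $U$ is unique up to a diagonal unitary factor on the right. Put $\Omega=U^\dagger{\rm d}U$. Its elements $\Omega_{ij}$, $i>j$, give the invariant volume element on the cosets of $U$, and
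\[
U^\dagger\,{\rm d}H\,U={\rm d}Z+{\rm d}T+[\Omega,Z+T].
\]
For $i>j$ the $(i,j)$ element of the right side is
\begin{equation}
\Omega_{ij}Z_j-Z_i\Omega_{ij}+\sum_{k<j}\Omega_{ik}T_{kj}-\sum_{k>i}T_{ik}\Omega_{kj}.
\label{jac}
\end{equation}
The two sums contain only elements of $\Omega$ lying farther below the diagonal. The Jacobian matrix is therefore block triangular, with a factor $|z_i-z_j|^2$ for each $i>j$. Writing $\Delta=\prod_{j<k}(z_j-z_k)$, we obtain
\begin{equation}
P_f=|\Delta|^2\,W_f,\qquad W_f(z)={\rm const}\int f\big(U(Z+T)U^\dagger\big)\,{\rm d}T\,{\rm d}U .
\label{W}
\end{equation}
The constant depends only on $N$. Since diagonal unitaries preserve ${\rm d}T$, we may take ${\rm d}U$ to be Haar measure. The group is compact and $f$ is a Schwartz function, so $W_f$ is a Schwartz function of $z$, and differentiation under the integral is permitted.

Now apply eq.~(\ref{W}) to $Df$. Conjugation by $U$ is an isometry commuting with $J$, so it commutes with $D$. The integrand is therefore $(Dg)(Z+T)$, where $g(X)=f(UXU^\dagger)$. For $k<l$,
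\[
\frac{\partial^2g}{\partial X_{kl;s}\,\partial X_{lk;s}}(Z+T)
=\frac{\partial}{\partial T_{kl;s}}\left[\frac{\partial g}{\partial X_{lk;s}}(Z+T)\right],
\]
and the integral of this over $T$ vanishes. Only the terms of $D$ with $k=l$ survive, and these are derivatives with respect to $z$. Thus
\begin{equation}
W_{Df}=\Box\,W_f,\qquad \Box=\sum_{n,r}(-1)^{r-1}\frac{\partial^2}{\partial z_{nr}^2}.
\label{key}
\end{equation}

The last term of eq.~(\ref{mat}) generates dilations, which act on the eigenvalues as they do on the matrix: the weight ${\rm e}^{\beta N^2t}f({\rm e}^tH)$ has the eigenvalue density ${\rm e}^{\beta Nt}P_f({\rm e}^tz)$. Differentiation at $t=0$ gives $P_{\nabla\cdot(Hf)}=\nabla_z\cdot(zP_f)$. Inserting eq.~(\ref{mat}) into eq.~(\ref{W}), we find
\begin{equation}
\frac{\partial P}{\partial Y}=\frac14\,h\,\Box\,\frac{P}{h}+\frac{\gamma}{2}\nabla_z\cdot(zP),\qquad h=|\Delta|^\beta .
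\label{free}
\end{equation}

This is already the evolution equation. To display the repulsion, note that for any first order derivative $\partial$,
\begin{equation}
h\,\partial^2\frac{P}{h}=\partial\left(\partial P-2P\,\partial\ln h\right)+\frac{P}{h}\,\partial^2h .
\label{prod}
\end{equation}
The polynomial $\sum_n\partial^2\Delta/\partial z_n^2$ is antisymmetric and of lower degree than $\Delta$, so it vanishes. Since $h=\Delta\bar\Delta$ and $\Box=2\sum_n(\partial^2/\partial z_n^2+\partial^2/\partial\bar z_n^2)$, it follows that $\Box h=0$. The last term of eq.~(\ref{prod}) therefore drops out of eq.~(\ref{free}), and we have proved the following.

{\it For every $N$, every real $\gamma$ and every nonsingular centred Gaussian ensemble of complex matrices, the joint eigenvalue density is smooth and, along the curve (\ref{line}), satisfies}
\begin{equation}
\frac{\partial P}{\partial Y}=\sum_{n=1}^N\sum_{r=1}^2\frac{\partial}{\partial z_{nr}}
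\left[\frac{(-1)^{r-1}}{4}\left(\frac{\partial}{\partial z_{nr}}-2\beta\,\frac{\partial\ln|\Delta|}{\partial z_{nr}}\right)+\frac{\gamma}{2}z_{nr}\right]P,
\qquad\beta=2,
\label{complex}
\end{equation}
{\it wherever the $z_n$ are distinct.}

In the variables ${\rm i}\sqrt2\,z$ and $Y/2$, this is eq.~(6) of \cite{ps} with $2\beta$ in place of $\beta$. The doubling can be checked independently. Let $N\ge2$, and replace the coefficients $1/4$ and $2\beta$ in eq.~(\ref{complex}) by unknown constants $\kappa$ and $\nu$. At the Ginibre ensemble $Q=1$, the averages
\[
m_1=\langle{\rm Re}\,({\rm tr}H)^2\rangle,\qquad m_2=\langle{\rm Re\,tr}H^2\rangle
\]
both vanish, and eq.~(\ref{line}) gives their $Y$-derivatives as $m_1'=N$ and $m_2'=N^2$. On the other hand, $|\Delta|$ is translation invariant and homogeneous of degree $N(N-1)/2$. Integration by parts in the modified equation therefore gives
\[
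m_1'=4\kappa N,\qquad m_2'=\kappa\left[4N+\nu N(N-1)\right],
\]
whatever the coefficient of the linear drift. This forces $\kappa=1/4$ and $\nu=4$. No choice of units can restore $\nu=2$.

The parameter $Y$ can be read off from the ensemble. For either value of $\beta$, eq.~(\ref{line}) shows that every off-diagonal variance is proportional to ${\rm e}^{-\gamma Y}$. For $N\ge2$ and $\gamma\ne0$ we may thus take
\begin{equation}
Y=-\frac1\gamma\ln\sum_{k\ne l}\langle|H_{kl}|^2\rangle ,
\end{equation}
and for $\gamma=0$ we may take $Y=2m_2/(\beta N^2)$. Any other function that increases at unit rate along the curves, which is the defining condition in \cite{ps}, differs from this one by a constant on each curve.

The universality implied by the evolution equation is the following. {\it If two nonsingular centred Gaussian ensembles with the same $N$ and $\beta$ have the same eigenvalue density at $Y_0$, and evolve with the same $\gamma$, then their eigenvalue densities agree for as long as both remain nonsingular.} Indeed, $S$ is an entire function of $Y$, and ${\rm Re}\,S^{-1}$ is uniformly positive near each admissible real $Y$. Hence $\rho$ is holomorphic there with a Gaussian bound, and $P(z,Y)$ is analytic in $Y$ by eq.~(\ref{W}). By repeated use of eq.~(\ref{free}), all its $Y$-derivatives at $Y_0$ are determined by $P(\cdot\,,Y_0)$. This proves the statement for $\beta=2$. The same proof applies to $\beta=1$, using eq.~(\ref{Wreal}) below.

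The assumption on the initial density cannot be dropped. For $N\ge2$, the spectral averages $\langle({\rm Re\,tr}H)^2\rangle$ and $m_2$ are independent linear functions of $S$, even within the family of \cite{ps}, because only the second involves $\langle H_{12;1}H_{21;1}\rangle$. They cannot both be constant on a level hypersurface of $Y$, so $P$ is not a function of $z$ and $Y$ alone. Nor is there a limit $Y\to\infty$ when $N\ge2$ and $\gamma\ge0$. For an anti-Hermitian $K$ of unit norm, eq.~(\ref{line}) gives ${\rm d}(K,SK)/{\rm d}Y\le-1$, so the covariance becomes singular at a finite $Y$. We therefore make no claim about steady states.

Real matrices require one further identity. Consider those with $L$ real eigenvalues and $M$ pairs $u_j\pm{\rm i}v_j$, where $v_j>0$ and $N=L+2M$. Now $P_f$ is a density in these $N$ real variables, with the real eigenvalues and the pairs each listed in random order. In the real Schur form, $U$ is orthogonal, $T$ is strictly block upper triangular, and $Z$ consists of $L$ scalars followed by $M$ blocks
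\[
\begin{pmatrix}u+a&b+c\\ b-c&u-a\end{pmatrix},\qquad q\equiv c^2-a^2-b^2-v^2=0 .
\]
The matrix $U$ is unique up to a block diagonal orthogonal factor, and such factors preserve ${\rm d}Z\,{\rm d}T$. Expression (\ref{jac}) is unchanged if its indices label blocks. The eigenvalues of the map $X\mapsto XZ_j-Z_iX$ are the differences between those of $Z_j$ and those of $Z_i$. The Jacobian is therefore the product of the factors of $|\Delta|$ that join different blocks. The remaining factor $2v$ of each block appears on inserting $\int_0^\infty2v\,\delta(q)\,{\rm d}v$, which equals one if the block has non-real eigenvalues and zero if it has distinct real ones. Hence
\begin{equation}
P_f=|\Delta|\,W_f,\qquad
W_f={\rm const}\int f\big(U(Z+T)U^\dagger\big)\,{\rm d}T\,{\rm d}U\prod_{j=1}^M\delta(q_j)\,{\rm d}a_j\,{\rm d}b_j\,{\rm d}c_j ,
\label{Wreal}
\end{equation}
with a constant depending only on $L$ and $M$. Each delta function sets $c=\pm(a^2+b^2+v^2)^{1/2}$ with weight $1/(2|c|)$. As $|c|\ge v>0$, the function $W_f$ is smooth and differentiation under the integral is again permitted.

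As before, the $T$ integration removes all terms of $D$ outside the diagonal blocks. A scalar block contributes $\partial^2/\partial z_n^2$, and a $2\times2$ block contributes $\frac12(\partial_u^2+\partial_a^2+\partial_b^2-\partial_c^2)$. The further identity is the familiar fact that the delta function of the light cone solves the wave equation. For $v>0$,
\[
(\partial_c^2-\partial_a^2-\partial_b^2-\partial_v^2)\,\delta(q)=4q\,\delta''(q)+8\,\delta'(q)=4\left[q\,\delta(q)\right]''=0 .
\]
Integration by parts in $a,b,c$ thus turns the contribution of the block into $\frac12(\partial_u^2-\partial_v^2)$ acting on $W_f$. For the two members $z_n=u\pm{\rm i}v$ of a pair, put $\partial/\partial z_n=\frac12(\partial_u\mp{\rm i}\partial_v)$. The squares of these two operators add up to $\frac12(\partial_u^2-\partial_v^2)$. It follows that eqs.~(\ref{key}) and (\ref{free}) hold for $\beta=1$, with $\Box=\sum_{n=1}^N\partial^2/\partial z_n^2$. Since $\Delta^2$ is real, $h=|\Delta|$ is locally a constant multiple of $\Delta$, and again $\Box h=0$. Using eq.~(\ref{prod}), we arrive at the second result.

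{\it For every $N$, every real $\gamma$, every nonsingular centred Gaussian ensemble of real matrices and every decomposition $N=L+2M$, the joint eigenvalue density satisfies, along the curve (\ref{line}),}
\begin{equation}
\frac{\partial P}{\partial Y}=\sum_{n=1}^{N}\frac{\partial}{\partial z_n}
\left[\frac14\left(\frac{\partial}{\partial z_n}-2\beta\,\frac{\partial\ln|\Delta|}{\partial z_n}\right)+\frac{\gamma}{2}z_n\right]P,
\qquad\beta=1,
\label{real}
\end{equation}
{\it wherever the $z_n$ are distinct.}

In the variables $\sqrt2\,z$ and $Y/2$, this is eq.~(7) of \cite{ps}, again with $2\beta$ in place of $\beta$. To see that the change is necessary, take $N\ge2$, $Q=1$, $\gamma=0$ and $M=0$. Then $P\propto|\Delta|\,{\rm e}^{-\sum z_n^2}$. Eq.~(\ref{mat}) gives $\partial_Y\rho=({\rm tr}H^2-N/2)\rho$, and so $\partial_YP=(\sum z_n^2-N/2)P$. With coefficients $\kappa$ and $\nu$ as above, the right side of eq.~(\ref{real}) equals $\kappa\,[4\sum z_n^2-2N+(\nu-2)N(N-1)]P$. The two agree only for $\kappa=1/4$ and $\nu=2$.

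For complex matrices, eq.~(\ref{complex}) also gives an exact hierarchy for the correlators $R_n=\frac{N!}{(N-n)!}\int P\,{\rm d}^2z_{n+1}\cdots{\rm d}^2z_N$. Both $P$ and $P\,\partial\ln|\Delta|=\frac12W_\rho\,\partial|\Delta|^2$ are Schwartz functions, so the integration produces no boundary terms, either at infinity or at degeneracies. By the symmetry of $P$, at distinct $z_1,\dots,z_n$,
\begin{eqnarray}
\frac{\partial R_n}{\partial Y}&=&\sum_{j=1}^n\sum_{r=1}^2\frac{\partial}{\partial z_{jr}}
\left[(-1)^{r-1}\left(\frac14\frac{\partial R_n}{\partial z_{jr}}-R_n\frac{\partial\ln|\Delta_n|}{\partial z_{jr}}-I_{jr}\right)+\frac{\gamma}{2}z_{jr}R_n\right],\nonumber\\
I_{jr}&=&\int R_{n+1}\,\frac{\partial\ln|z_j-z_{n+1}|}{\partial z_{jr}}\,{\rm d}^2z_{n+1}.
\end{eqnarray}
Here $\Delta_n=\prod_{j<k\le n}(z_j-z_k)$ and $R_{N+1}=0$. We do not treat the hierarchy for real matrices, or the large-$N$ approximations discussed in \cite{ps}.

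The Schr\"odinger form of the evolution follows from eq.~(\ref{free}) for both values of $\beta$. Since $h$ is homogeneous of degree $\beta N(N-1)/2$, the function $W=P/h$ satisfies $\partial_YW=\frac14\Box W+\frac{\gamma}{2}[z\cdot\nabla_z+\beta N(N+1)/2]W$. Put $V={\rm Re}\sum_nz_n^2$ and $\Psi={\rm e}^{\gamma V/2}W$. This substitution replaces $\Box$ by $\Box-2\gamma\,z\cdot\nabla_z+\gamma^2V-\gamma\beta N$, and $z\cdot\nabla_z$ by $z\cdot\nabla_z-\gamma V$. At distinct $z_n$, therefore,
\begin{equation}
\frac{\partial\Psi}{\partial Y}=\frac14\left[\Box-\gamma^2\,{\rm Re}\sum_nz_n^2+\gamma\beta N^2\right]\Psi .
\end{equation}
With the corrected repulsion, the Calogero--Sutherland operator has neither a two-body nor a three-body term. This agrees with the free Calogero operator found for the complex Ginibre ensemble in \cite{xcr}.

To conclude, the evolution equation for nonsingular Gaussian ensembles comes from two facts. Up to a dilation, the flow changes the covariance only by a multiple of $J$, which pairs each matrix element with its transpose. In the Schur form, one member of every such pair outside the diagonal blocks is integrated out. The whole interaction between the eigenvalues is then carried by the Jacobian $|\Delta|^\beta$, which is independent of the ensemble. This is why a single equation serves for all choices of the variances.

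\begin{thebibliography}{99}

\bibitem{bf} S.-S. Byun and P. J. Forrester, {\it Progress on the Study of the Ginibre Ensembles} (Springer, Singapore, 2024).

\bibitem{gin} J. Ginibre, J. Math. Phys. {\bf 6}, 440 (1965).

\bibitem{ls} N. Lehmann and H.-J. Sommers, Phys. Rev. Lett. {\bf 67}, 941 (1991).

\bibitem{ed} A. Edelman, J. Multivariate Anal. {\bf 60}, 203 (1997).

\bibitem{ps} P. Shukla, {\it Non-Hermiticity and Universality}, Phys. Rev. Lett. {\bf 87}, 194102 (2001); arXiv:cond-mat/0105007. We follow the version in which the evolution equations are numbered (6) and (7), the former carrying the signs $(-1)^r$.

\bibitem{ps0} P. Shukla, Phys. Rev. E {\bf 62}, 2098 (2000).

\bibitem{dy} F. J. Dyson, J. Math. Phys. {\bf 3}, 1191 (1962).

\bibitem{as} M. G. Ansari and P. Shukla, arXiv:2301.08850; R. Dutta and P. Shukla, arXiv:2507.21002.

\bibitem{xcr} Z. Xiao, Z. Chen and S. Ryu, {\it Exact joint eigenvalue densities of non-Hermitian random matrices are Calogero scattering states}, arXiv:2609.00164.

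\bibitem{me} M. L. Mehta, {\it Random Matrices}, 3rd ed. (Elsevier, Amsterdam, 2004).

\bibitem{hc} Harish-Chandra, Amer. J. Math. {\bf 79}, 87 (1957); {\bf 79}, 193 (1957).

\bibitem{hh} B. C. Hall and C.-W. Ho, {\it The heat flow conjecture for polynomials and random matrices}, arXiv:2202.09660.

\end{thebibliography}

\end{document}
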